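# Doubly Robust MMD Estimation without Ignorability or Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model can be protected against spurious correlations by penalizing the maximum mean discrepancy (MMD) between its outputs at the two values of a nuisance variable. Goldstein et al. (2022) gave a doubly robust estimator of this penalty for missing nuisances, assuming ignorability and positivity. We allow any specified fraction of the missingness, up to all of it, to be arbitrary. We find the exact interval of possible MMD values and give a doubly robust estimator of its endpoints. The estimator is accurate uniformly over models and is minimax rate-optimal for the upper endpoint, which certifies approximate invariance. We also determine the cost of requiring polynomial time. For the unnormalized penalty, one can keep the root-$n$ rate and lose a factor $\sqrt{\pi/2}$, or lose no factor and converge at rate $(\log n)^{-1/2}$. Both guarantees are optimal under standard complexity assumptions.

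**Keywords:** invariant representations, nonignorable missingness, double robustness, MMD

## 1 Introduction

A diagnostic model may predict well in one hospital because it detects a condition, such as depression, that happens to accompany the disease there. Where the two are associated differently, the model fails. One remedy is to make its output independent of the nuisance condition given the label, usually through an MMD penalty (Veitch et al., 2021).

The nuisance is often unrecorded. Goldstein et al. (2022) estimate the full-data MMD with a model for missingness and a model for the nuisance, only one of which needs to be correct. They assume that recording is independent of the nuisance given the features and label, and that everyone has some chance of being recorded. Yet whether patients disclose depression can depend on whether they have it, and some are never asked.

We extend their theorem to this setting. First, we give a doubly robust identity that describes every full-data MMD compatible with the observed distribution. Under their assumptions it returns the true MMD, even when the correct model changes from point to point. Next, we prove a finite-sample bound and a matching lower bound. We show that our relaxation of ignorability is the only one, in a natural class, that allows sharp doubly robust estimation. Finally, we give polynomial-time estimators and computational lower bounds.

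## 2 Notation and background

**Notation.** Let $W=(X,Y)$ collect the features and label, let $Z\in\{0,1\}$ be the nuisance, and let $\Delta$ indicate that $Z$ is recorded. We observe $n$ independent copies of $(W,\Delta,\tilde Z)$, where $\tilde Z=\Delta Z$. Primes denote independent copies, and $f_W=f(W)$. For a number $z$ and a label $b$, put $z_b=z$ if $b=1$ and $z_b=1-z$ if $b=0$. Everything below may be conditioned on $Y=y$.

**Measuring dependence.** Let $h_X$ be a model output. Let $k$ be a kernel with $k(u,u)\le1$ and a separable reproducing kernel Hilbert space. Write $\phi_W=k(h_X,\cdot)$ and $k_{XX'}=k(h_X,h_{X'})$. With $p=P(Z=1)$ and $v=p(1-p)$, define

$$
S=\|\mathrm{Cov}(Z,\phi_W)\|,\qquad D=\big\|\mathbb E[\phi_W\mid Z=1]-\mathbb E[\phi_W\mid Z=0]\big\|=S/v. \tag{1}
$$

The penalty of Goldstein et al. is $D^2=\sum_{b,b'}(-1)^{b+b'}\mathbb E[k_{XX'}\mid Z=b,Z'=b']$. Its unnormalized form $S^2$ is a Hilbert–Schmidt independence criterion (HSIC). If only $P(Z\mid Y)$ changes at test time, the mean of a loss $f(h_X)$ within a class changes by at most $\|f\|D$. An upper bound on $D$ therefore controls test performance.

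**Estimation under ignorability.** Define

$$
g_W=P(\Delta=1\mid W),\qquad \mu_W=P(Z=1\mid W,\Delta=1),
$$

with $\mu_W=0$ where $g_W=0$. Let $G_W,m_W\in[0,1]$ be models for $g_W,\mu_W$. Under ignorability ($Z\perp\Delta\mid W$) and positivity ($g_W\ge\epsilon>0$), Proposition 5 of Goldstein et al. reads

$$
\mathbb E[k_{XX'}\mid Z=b,Z'=b']=
\frac{\mathbb E\Big[\Big(\frac{\Delta\Delta'Z_bZ'_{b'}}{G_WG_{W'}}-\frac{\Delta\Delta'-G_WG_{W'}}{G_WG_{W'}}(m_W)_b(m_{W'})_{b'}\Big)k_{XX'}\Big]}{P(Z=b)P(Z=b')}. \tag{2}
$$

Their proof establishes (2) when $G=g$ everywhere or $m=\mu$ everywhere.

**Assumptions and scope.** The analyst chooses a function $\rho_W\in[0,1]$, equal to one wherever $g_W=0$. Where $0<g_W<1$, we assume

$$
P(Z=z\mid W,\Delta=0)\ \ge\ (1-\rho_W)\,P(Z=z\mid W,\Delta=1),\qquad z=0,1. \tag{3}
$$

Thus a fraction $\rho_W$ of the missing values may follow any distribution, as in the contamination model of Horowitz and Manski (1995). The choice $\rho\equiv0$ is ignorability. The choice $\rho\equiv1$ places no restriction on missingness.

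We assume that each value of $Z$ is recorded with positive overall probability. A full-data law is *compatible* if it satisfies (3) and produces the observed-data law. Let $S_\pm$ and $D_\pm$ be the extremes of $S$ and $D$ over compatible laws. Let $v_*>0$ be the smallest compatible value of $v$.

The functions $\rho,G,m$ are fixed, or fitted on a separate sample on which we condition. We read $(1-\rho_W)/G_W$ as zero when $\rho_W=1$, and assume that

$$
B=1+\sup_w\,(1-\rho_w)/G_w
$$

is finite. The analyst can ensure this by setting $\rho_w=1$ where $G_w$ is small.

## 3 Invariant representations with nonignorable missing data

We first show two ways in which (2) can mislead. We then derive a replacement and study its optimality.

### 3.1 Failures of the existing estimator

Goldstein et al. state (2) under the condition that, at each $w$, at least one model is correct. This is weaker than the condition their proof uses, and it does not suffice.

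**Proposition 1.** *Let $k$ be Gaussian.*

*(a) There is a law satisfying ignorability and positivity, with one correct model at every $w$, for which (2) gives the wrong value of $D^2$.*

*(b) There is a nonignorable law with $G=g$ and $m=\mu$ for which (2) gives $D^2=0$, although $D>0$.*

The proof is in Appendix A.

### 3.2 MMD estimation under nonignorable missingness

For a function $t_W\in[0,1]$, define the observable pseudo-label $Z^t=L+R\,t_W$, where

$$
L=(1-\rho_W)\Big(m_W+\frac{\Delta(\tilde Z-m_W)}{G_W}\Big)+\rho_W\tilde Z,\qquad R=\rho_W(1-\Delta). \tag{4}
$$

The function $t$ imputes the part of the missing data that (3) leaves free.

**Proposition 2 (sharp doubly robust identity).** *Assume (3). Suppose that at almost every $w$ at least one of $G_w=g_w$, $m_w=\mu_w$ and $\rho_w=1$ holds. Then there is a function $t$ such that, for all $h,k,b,b'$,*

$$
\mathbb E[k_{XX'}\mid Z=b,Z'=b']=\frac{\mathbb E\big[Z^t_b\,(Z^t)'_{b'}\,k_{XX'}\big]}{\mathbb E[Z^t_b]\;\mathbb E[Z^t_{b'}]}. \tag{5}
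$$

*Conversely, for every $t$ there is a compatible law that satisfies (5). The compatible values of $D$ form exactly the interval $[D_-,D_+]$. Its endpoints are the minimum and maximum over $t$ of*

$$
\frac{\|\mathrm{Cov}(Z^t,\phi_W)\|}{\mathbb E[Z^t]\,(1-\mathbb E[Z^t])}.
$$

The proof is in Appendix B, and it needs only integrability of $L$ in place of $B<\infty$. When $\rho\equiv0$, the function $t$ drops out. Equation (5) then identifies the same quantities as (2), under the pointwise condition for which (2) fails.

To estimate the endpoints, give each sample its own imputation. For $t\in[0,1]^n$, set $z_i=L_i+R_it_i$ and

$$
\hat p(t)=\frac1n\sum_i z_i,\qquad \hat v(t)=\hat p(1-\hat p),\qquad
\hat S(t)^2=\frac1{n^2}\sum_{i,j}(z_i-\hat p)(z_j-\hat p)k_{X_iX_j}.
$$

Let $\hat D(t)=\hat S(t)/\hat v(t)$, and let $\hat S_\pm,\hat D_\pm$ be the extremes over $t\in[0,1]^n$.

Since $h$ is learned, we want a guarantee over a class $\mathcal C$ of models. Let

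$$
\mathcal F=\{w\mapsto c+f(h_x):h\in\mathcal C,\ c^2+\|f\|^2\le1\},\qquad
\mathfrak R_n=\mathbb E\sup_{F\in\mathcal F}\Big|\frac1n\sum_i\sigma_iF(W_i)\Big|,
$$

where the $\sigma_i$ are independent uniform signs. We assume such suprema are measurable. For a single model, $\mathfrak R_n\le\sqrt{2/n}$. Finally, put

$$
e_W=(1-\rho_W)\Big(\frac{g_W}{G_W}-1\Big)(\mu_W-m_W),\qquad
\eta=4B\mathfrak R_n+2B\sqrt{\frac{\log(2/\delta)}n}+\sqrt2\,\mathbb E|e_W|.
$$

**Proposition 3 (finite-sample guarantee).** *Assume (3) and $\eta\le v_*/2$. Neither model needs to be correct. With probability at least $1-\delta$, we have $\min_t\hat v(t)\ge v_*/2$ and, for all $h\in\mathcal C$ simultaneously,*

$$
|\hat S_\pm-S_\pm|\le3\eta,\qquad |\hat D_\pm-D_\pm|\le10\eta/v_*.
$$

The proof is in Appendix C. For a single model, the error has order $n^{-1/2}$ plus the product of the two model errors, although we optimize over $n$ free imputations. It does not depend on dimension, and no margin condition is needed.

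In particular, suppose $\hat h\in\mathcal C$ is trained with the penalty $\hat D_+^2$. With probability at least $1-\delta$, its true full-data discrepancy is at most $\hat D_+(\hat h)+10\eta/v_*$.

### 3.3 Limits of double robustness

In this subsection, $k$ is any kernel with two distinct feature vectors. First, the rate in Proposition 3 is optimal.

**Proposition 4.** *Let $\rho\in[0,1]$ be constant and let $\alpha,\beta\in[0,1/4]$. There are $h$, $m$ and $G\equiv1/2$ with the following property. For every $n$ and every estimator $T$, some law with $|g/G-1|\le\alpha$, $|\mu-m|\le\beta$ and $v_*\ge7/64$ satisfies*

$$
P\Big(|T-D_+|\ge c\,\big(n^{-1/2}+(1-\rho)\alpha\beta\big)\Big)\ge1/3.
$$

*Here $c>0$ depends only on $k$.*

Could ignorability be relaxed in another way? Suppose we confine $P(Z=1\mid W,\Delta=0)$ to a closed interval that depends on $\mu_W$, contains $\mu_W$, and treats the two labels symmetrically. Every such restriction has the form

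$$
P(Z=z\mid W,\Delta=0)\ge a\big(P(Z=z\mid W,\Delta=1)\big),\qquad z=0,1, \tag{6}
$$

with $0\le a(x)\le x$. Let $D_+^a$ be the sharp upper bound under (6).

**Proposition 5.** *Suppose $a$ is not of the form $a(x)=(1-\rho)x$. Then there are $h$ and $c>0$ such that, for every $n$ and every estimator $T$, some law with $g\equiv1/2$ satisfies $P(|T-D_+^a|\ge c)\ge1/3$.*

Both proofs are in Appendix D. Among the restrictions (6), only (3) allows uniformly consistent estimation of the sharp bound from a correct missingness model alone.

Proposition 5 covers the marginal sensitivity model of Tan (2006), for which $a(x)=\max\{x/\Lambda,1-\Lambda(1-x)\}$ with $\Lambda>1$. It also covers the odds-ratio model, for which $a(x)=x/(x+\Lambda(1-x))$. Both imply (3) with $\rho=1-1/\Lambda$, so our bounds remain valid under them.

## 4 Computing the bounds

The upper endpoint maximizes a quasiconvex function over a cube, so its computation needs care.

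### 4.1 Polynomial-time estimators

We count arithmetic operations given the kernel matrix and omit the arbitrarily small tolerances of convex solvers. Let $\bar\rho=\sup_w\rho_w$. Let $\kappa$ be the ratio of the largest to the smallest compatible value of $v$. It satisfies $1\le\kappa\le1+\mathbb E[R]/v_*$.

**Proposition 6.** *On the event of Proposition 3, the following hold for each $h\in\mathcal C$.*

*(a) The lower endpoints $\hat S_-$ and $\hat D_-$ are computable in polynomial time.*

*(b) One semidefinite program gives statistics $T_S$ and $T_D$ with*

$$
S_+-3\eta\le T_S\le\sqrt{\pi/2}\,(S_++3\eta),
$$
$$
D_+-10\eta/v_*\le T_D\le\kappa\sqrt{\pi/2}\,(D_++10\eta/v_*).
$$

*(c) A randomized polynomial-time algorithm finds $\hat S_+$ within $2\bar\rho/\sqrt{\log_2n}$, or $\hat D_+$ within $32\bar\rho/(v_*\sqrt{\log_2n})$. It fails with probability at most $2^{-n}$.*

*(d) Let $h$ be scalar with $|h|\le M$, let $k(u,u')=e^{-(u-u')^2/2}$, and suppose $S_+\ge\sigma\ge6\eta$. Then $\hat S_+$ and $\hat D_+$ are computable exactly in time $n^{s+O(1)}$, where $s$ is the least positive integer with $(8M^2)^s/s!<(\sigma v_*/B)^2$.*

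The proof is in Appendix E. Part (d) concerns scalar logits, the outputs used by Goldstein et al. For a fixed law with $S_+>0$, its exponent does not grow with $n$.

### 4.2 Computational lower bounds

Fix a constant $\rho\in(0,1]$ and the kernel $k(u,u')=e^{-\|u-u'\|^2/2}$ on $\mathbb R^d$. Call a randomized estimator *efficient* if its running time is polynomial in the size of the sample, including the vectors $h_{X_i}$. It may also be given the true $g$ and $\mu$. Its guarantees must hold with probability at least $2/3$, uniformly over $d$ and over finitely supported laws.

**Proposition 7.** *Let $\Theta$ be either $S_+$ or $D_+$, and let $\zeta>0$.*

*(a) Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If $c<\sqrt{\pi/2}$, no efficient estimator satisfies*

$$
\Theta-O(n^{-\zeta})\le T\le c\,\Theta+O(n^{-\zeta}). \tag{7}
$$

*(b) Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), no efficient estimator satisfies $|T-\Theta|=o((\log n)^{-1/2})$.*

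*(c) Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and the Small-Set Expansion Hypothesis. For $\Theta=D_+$, no finite $c$ is achievable in (7), even if the implied constants depend on $v_*$.*

*Parts (a) and (b) hold even on laws with $v_*\ge1/5$, $g\ge3/4$ and $\kappa$ arbitrarily close to one.*

Appendix F states the hypotheses and gives the proof. Thus the constant $\sqrt{\pi/2}$ and the logarithmic rate in Proposition 6 are optimal, and some dependence on $\kappa$ is necessary. For high-dimensional representations with a rare nuisance, this favors penalizing $S_+$.

## 5 Related work

Doubly robust kernel statistics for treatment effects were developed by Martinez-Taboada et al. (2023), Fawkes et al. (2024), Luedtke and Chung (2024), and Leman et al. (2026). They assume ignorability and overlap. Our case $\rho\equiv0$ adapts their device of correcting each observation, as in Robins et al. (1994), before taking inner products. The main contribution here is the case $\rho>0$.

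The closest work on that case is by Nafshi and Makar (2023), who bound the MMD when a known fraction of one sample is mislabeled. They note that the optimization is combinatorial, and their root-$n$ guarantee is for sufficiently small contamination. They do not treat covariate-dependent missingness, double robustness or approximation thresholds. Zeng et al. (2024) bound the MMD statistic when feature values are missing. Kallus et al. (2022) bound mean disparities for an unobserved protected class.

For average treatment effects, Bonvini and Kennedy (2022) bound the proportion of confounded units. Dorn et al. (2021) give bounds in Tan's model that, for binary outcomes, are valid if either model is consistent and sharp if the regression is. Proposition 5 shows that a correct propensity alone cannot give uniformly sharp MMD bounds in that model. Verchand et al. (2026) and Diakonikolas et al. (2026) prove computational gaps for Gaussian mean estimation with nonignorable missingness, within restricted classes of algorithms.

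Several tools are borrowed. The support-function argument follows Beresteanu and Molinari (2008). The mixture arguments follow Robins and Ritov (1997), and the product lower bound adapts Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). Khot and Naor (2009) connected maximizing HSIC over labelings to Grothendieck's inequality. The constant $\pi/2$ comes from Rietz (1974) and Nesterov (1998), and its NP-hardness from Briët et al. (2017). Proposition 6(c) combines Maurey's sampling argument with the exhaustive sampling of Arora et al. (1999). Proposition 7(c) is inspired by the sparse PCA reduction of Chan et al. (2016).

## 6 Conclusion

Doubly robust estimation of the MMD extends beyond ignorability and positivity. The target becomes an interval whose endpoints can be estimated at the usual doubly robust rate. In high dimensions, computing the upper endpoint has a cost that we determine for the unnormalized penalty.

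The results are theoretical and concern binary nuisances. The function $\rho$ cannot be learned from the data, so results should be reported over a range of choices. The optimal dependence on $\kappa$ for the normalized penalty remains open.

## Appendix A. Failures of the existing estimator

Let $h_X=X$ be uniform on $\{0,1\}$, let $Y$ be constant, and let $g\equiv1/2$.

**Part (a).** Put $c(z)=(z-p)/v$. Summing (2) with signs $(-1)^{b+b'}$ and subtracting $D^2$ leaves

$$
\mathbb E\Big[\Big(\frac{g_Wg_{W'}}{G_WG_{W'}}-1\Big)\big(c(\mu_W)c(\mu_{W'})-c(m_W)c(m_{W'})\big)k_{XX'}\Big].
$$

At $X=0,1$, take $\mu=(1/4,3/4)$, $G=(1/2,1/4)$ and $m=(1/2,3/4)$. Then $p=1/2$, the model $G$ is correct at $0$, and $m$ is correct at $1$. The integrand vanishes when $X=X'$ and equals $-k(0,1)$ otherwise. The error is $-k(0,1)/2\ne0$.

**Part (b).** Take $\mu\equiv1/2$, and let $Z=X$ when $\Delta=0$. The observed law also arises under ignorability with $Z$ independent of $X$, so (2) gives zero. But $P(X=1\mid Z=1)=3/4$ and $P(X=1\mid Z=0)=1/4$, so $D>0$. ∎

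## Appendix B. Deriving the doubly robust identity

Condition (3) says exactly that $P(Z=1\mid W,\Delta=0)=(1-\rho_W)\mu_W+\rho_Wt_W$ for some $t_W\in[0,1]$. Averaging over $\Delta$ gives $P(Z=1\mid W)=q^t_W$, where

$$
q^t=l+rt,\qquad l=(1-\rho)\mu+\rho g\mu,\qquad r=\rho(1-g). \tag{8}
$$

This also holds where $g\in\{0,1\}$. Every $t$ occurs, because redrawing $Z$ on $\{\Delta=0\}$ does not change the observed law.

From (4), for arbitrary $G$ and $m$,

$$
\mathbb E[L\mid W]=(1-\rho)\Big(m+\frac gG(\mu-m)\Big)+\rho g\mu=l+e,\qquad \mathbb E[R\mid W]=r. \tag{9}
$$

Under the hypothesis of Proposition 2, $e=0$ almost surely. Hence $\mathbb E[Z^t_b\mid W]=\mathbb E[Z_b\mid W]$ under the law indexed by $t$. Conditioning on $(W,W')$ and using independence of the two copies gives

$$
\mathbb E[Z^t_b(Z^t)'_{b'}k_{XX'}]=\mathbb E[Z_bZ'_{b'}k_{XX'}],\qquad \mathbb E[Z^t_b]=P(Z=b).
$$

This proves (5). Likewise $\mathrm{Cov}(Z^t,\phi)=\mathrm{Cov}(Z,\phi)$, so (1) gives the stated expression for $D$.

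Finally, let $\psi=(1,\phi)$ and

$$
K=\{\mathbb E[q^t\psi]:0\le t\le1\}.
$$

The map $t\mapsto\mathbb E[rt\psi]$ is Hilbert–Schmidt on $L^2(P_W)$, and $\{0\le t\le1\}$ is weakly compact and convex. So $K$ is compact and convex. At a point $(p,u)\in K$, we have $D=\|u-p\,\mathbb E\phi\|/(p(1-p))$. This is continuous on $K$, since $p\ge\mathbb E[g\mu]>0$ and $1-p\ge\mathbb E[g(1-\mu)]>0$. Its image is therefore a closed interval. ∎

## Appendix C. The finite-sample guarantee

Write $\mathbb P_n$ for the sample mean and $\bar\phi=\mathbb P_n\phi$. For each $h$, we compare $K$ with the compact convex set

$$
\hat K=\Big\{\frac1n\sum_i(L_i+R_it_i)\psi_i:t\in[0,1]^n\Big\}.
$$

**Support functions.** Take $\omega$ in the unit ball and put $F=\langle\omega,\psi\rangle\in\mathcal F$. Since $r,R\ge0$, the best imputation in direction $\omega$ is $t=\mathbf 1\{F>0\}$ for both sets. With $F_+=\max(F,0)$, equation (9) gives

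$$
\max_{x\in\hat K}\langle\omega,x\rangle=\mathbb P_n[LF+RF_+],\qquad
\max_{x\in K}\langle\omega,x\rangle=\mathbb E[LF+RF_+]-\mathbb E[eF].
$$

The Hausdorff distance $d_H$ between compact convex sets is the largest difference of their support functions on the unit ball. Since $|F|\le\sqrt2$,

$$
\sup_{h\in\mathcal C}d_H(\hat K,K)\le\sup_{F\in\mathcal F}\big|(\mathbb P_n-\mathbb E)[LF+RF_+]\big|+\sqrt2\,\mathbb E|e|.
$$

**Concentration.** Checking $\Delta=0$ and $\Delta=1$ separately shows that $|L|+R\le B$. So $x\mapsto L_ix+R_ix_+$ is $B$-Lipschitz and vanishes at zero. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) says that composing with such maps multiplies the absolute Rademacher average by at most $2B$. After symmetrization, the supremum on the right has mean at most $4B\mathfrak R_n$.

Changing one observation changes that supremum by at most $2\sqrt2B/n$. McDiarmid's inequality now gives $\sup_hd_H(\hat K,K)\le\eta$ with probability at least $1-\delta/2$. The same argument with $(L,R)=(1,0)$ gives $\sup_h\|\bar\phi-\mathbb E\phi\|\le\eta$ with the same probability. Work on both events.

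**Normalization.** Every point of either set has a partner in the other within distance $\eta$. For partners $(p,u)\in K$ and $(\hat p,\hat u)\in\hat K$, we have $S=\|u-p\,\mathbb E\phi\|$ and $\hat S=\|\hat u-\hat p\bar\phi\|$. Thus

$$
|\hat S-S|\le\|\hat u-u\|+|\hat p-p|\,\|\bar\phi\|+p\,\|\bar\phi-\mathbb E\phi\|\le3\eta.
$$

Since $p\in[v_*,1-v_*]$, we have $\hat p\in(0,1)$. Hence $|\hat v-v|\le\eta$ and $\hat v\ge v_*/2$. Using $D\le2$,

$$
|\hat D-D|\le\frac{|\hat S-S|+D\,|\hat v-v|}{\hat v}\le\frac{10\eta}{v_*}.
$$

Taking minima and maxima over partners proves Proposition 3. ∎

## Appendix D. Statistical lower bounds

**A common construction.** Let $X=(j,U)$, with $U$ uniform on $[0,1]$ and independent of $j$. The index $j$ equals $0,1,2$ with probabilities $1/2$, $(1-\lambda)/2$, $\lambda/2$, where $\lambda\le1/2$. Let $h$ take one value on $\{j=0\}$ and another elsewhere, with feature vectors at distance $d_0>0$. Set $(g,\mu)=(1/2,1)$ on $\{j=0\}$ and $(g,\mu)=(1/2,0)$ on $\{j=1\}$.

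Put $x=P(Z=1\mid j=0)$ and $y=P(Z=1\mid j\ne0)$. Under (6), these vary independently, with $1/2\le x\le1$ and $y_-\le y\le3/4$, where

$$
y_-=\lambda\,\mathbb E[g\mu+(1-g)a(\mu)\mid j=2]\le1/2.
$$

The values $x=1$ and $y=y_-$ are attainable. Also $p\in[1/4,7/8]$, so $v_*\ge7/64$.

By Bayes' rule, $D=d_0|H(x,y)|$, where

$$
H(x,y)=\frac{x}{x+y}-\frac{1-x}{2-x-y}.
$$

This function is nondecreasing in $x$ and nonincreasing in $y$. Its maximum is $1/(1+y_-)\ge2/3$, and its minimum is at least $H(1/2,3/4)=-4/15$. Therefore

$$
D_+^a=d_0/(1+y_-). \tag{10}
$$

A change in $y_-$ changes $D_+^a$ by at least $4d_0/9$ times as much.

**Mixtures.** Let $P_0$ have $\lambda=1/2$ and $(g,\mu)=(1/2,\mu_0)$ on $\{j=2\}$. Cut this region into $J$ equal cells. Draw $(g,\mu)$ independently in each cell from a fixed distribution with $\mathbb Eg=1/2$ and $\mathbb E[g\mu]=\mu_0/2$.

The conditional law of $(\Delta,\tilde Z)$ is affine in $(g,g\mu)$. So if no two observations share a cell, the mixture has the same conditional law as $P_0^n$. The total variation distance is therefore at most $n^2/J$. As $J\to\infty$, the random value $y_-$ converges in probability to its mean.

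We use the usual testing argument. Suppose a law and a mixture are within total variation $1/8$, and their targets differ by at least $2c$ with mixing probability $1-o(1)$. The two probabilities that $T$ errs by at least $c$ then sum to at least $7/8-o(1)$. Hence some individual law has error probability at least $1/3$.

**Proof of Proposition 5.** Choose $\mu_0$ with $a(\mu_0)\ne\mu_0a(1)$. In each cell set $g=1/2$ and draw $\mu\in\{0,1\}$ with mean $\mu_0$. Under $P_0$, we have $y_-=(\mu_0+a(\mu_0))/4$. Under the mixture, $y_-\to(\mu_0+\mu_0a(1))/4$, because $a(0)=0$. The gap is nonzero and independent of $n$. Apply (10) and the testing argument. ∎

**Proof of Proposition 4.** Take $a(x)=(1-\rho)x$ and $\mu_0=1/2$. Let $G,m$ be the true functions under $P_0$. Now $y_-=\lambda\,\mathbb E[l\mid j=2]$, with $l$ as in (8).

In each cell draw a uniform sign $\sigma$ and set

$$
g=\frac{1+\sigma\alpha}2,\qquad \mu=\frac12+\frac{3\sigma\beta}{4(1+\sigma\alpha)}.
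$$

These satisfy the error bounds, with $\mathbb Eg=1/2$ and $\mathbb E[g\mu]=1/4$. However, $\mathbb E\mu=1/2-3\alpha\beta/(4(1-\alpha^2))$. The limiting gap in $y_-$ is thus at least $3(1-\rho)\alpha\beta/8$.

Separately, change only $\lambda$ in $P_0$, to $1/2-\varepsilon$ with $\varepsilon=1/(8\sqrt n)$. The $\chi^2$ divergence for one observation is $2\varepsilon^2$, so Pinsker's inequality bounds the total variation for $n$ observations by $1/8$. Since $l\ge1/4$ on $\{j=2\}$, the gap in $y_-$ is at least $\varepsilon/4$. Apply (10) and the testing argument to the larger of the two gaps. ∎

## Appendix E. Deriving the algorithms

Let $\hat\theta(t)=n^{-1}\sum_i(L_i+R_it_i)(\phi_i-\bar\phi)$, so that $\hat S=\|\hat\theta\|$. The function $\hat S$ is convex in $t$, and $\hat v$ is concave and positive. Thus $\hat S-c\hat v$ is convex for every $c\ge0$, and $\hat D$ is quasiconvex. Both $\hat S$ and $\hat D$ attain their maxima at vertices of the cube.

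**Part (a).** Minimizing $\hat S$ is a convex program. For $\hat D_-$, bisect on $c$ and test whether $\min_t(\hat S-c\hat v)\le0$.

**Part (b).** Substitute $t_i=(1+y_i)/2$ to write $\hat\theta=b_0+\sum_iy_ib_i$. Let $A$ be the Gram matrix of $b_0,\dots,b_n$, which is computable from the kernel matrix. Define

$$
\mathrm{OPT}(A)=\max_{y_i\in\{\pm1\}}y^\top Ay,\qquad
\mathrm{SDP}(A)=\max\{\langle A,Q\rangle:Q\succeq0,\ Q_{ii}=1\}.
$$

By sign symmetry, $\hat S_+^2=\mathrm{OPT}(A)$. For positive semidefinite $A$, we have $\mathrm{OPT}\le\mathrm{SDP}\le\frac\pi2\mathrm{OPT}$ (Rietz, 1974; Nesterov, 1998). So $T_S=\sqrt{\mathrm{SDP}(A)}$ satisfies the first claim.

Let $\hat v_*=\min_t\hat v(t)$, which is attained at $t\equiv0$ or $t\equiv1$, and put $T_D=T_S/\hat v_*$. Then $T_D\ge\hat D_+$, which gives the lower bound. Appendix C shows that $|\hat v_*-v_*|\le\eta$, and by definition $S_+\le\kappa v_*D_+$. Hence

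$$
\frac{T_D}{\sqrt{\pi/2}}\le\frac{S_++3\eta}{\hat v_*}\le\kappa D_+\Big(1+\frac{2\eta}{v_*}\Big)+\frac{6\eta}{v_*}\le\kappa\Big(D_++\frac{10\eta}{v_*}\Big).
$$

**Part (c).** Put $V(t)=(\hat p(t),\hat\theta(t))$ and $\tilde\psi_i=(1,\phi_i-\bar\phi)$. Note that $\mathbb P_n\|\tilde\psi\|^2\le2$. Draw $s=\lceil\log_2n\rceil$ independent uniform indices $i_1,\dots,i_s$. For each of the at most $2n$ patterns $b\in\{0,1\}^s$, form

$$
V_b=V(0)+\frac1s\sum_{j=1}^sR_{i_j}b_j\tilde\psi_{i_j}.
$$

Find $t_b$ minimizing $\|V(t)-V_b\|^2$ over the cube, which is a convex quadratic program. Return the largest objective value among the $t_b$.

Let $t^*$ be an optimal vertex. For the pattern $b_j=t^*_{i_j}$, the vector $V_b$ has mean $V(t^*)$ and mean squared error at most $2\bar\rho^2/s$. Projection onto a convex set does not increase the distance to its points. So, with probability at least $1/2$,

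$$
\|V(t_b)-V(t^*)\|\le2\bar\rho/\sqrt s.
$$

The loss in $\hat S$ is at most this distance. The loss in $\hat D$ is at most $(1+\hat D_+)/\hat v_*\le16/v_*$ times this distance, because $\hat D_+\le7$ by Proposition 3. Repeat $n$ times and keep the best value.

**Part (d).** Let $t^*$ maximize $\hat D$. Since $\hat D_+\ge4\hat S_+\ge2\sigma$, we have $\hat S(t^*)\ge\sigma v_*$. Put $f=\hat\theta(t^*)/\hat S(t^*)$, a function of unit norm.

The convex function $\hat S-\hat D_+\hat v$ is nonpositive and vanishes at $t^*$. Its gradient there has coordinates $R_i(f(h_{X_i})-c)/n$ for a constant $c$. The vector $t_i=\mathbf 1\{f(h_{X_i})>c\}$ maximizes the tangent function, so by convexity it is also optimal. Increase $c$ slightly, without changing this vector, so that $c\ne f(h_{X_i})$ for every $i$.

Sort the samples by $h_{X_i}$, and suppose this vector switches value at least $s$ times. Then $f-c$ has $s$ distinct zeros in $[-M,M]$. The reproducing property gives

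$$
|f^{(s)}(u)|^2\le\partial_u^s\partial_{u'}^sk(u,u')\big|_{u'=u}=(2s-1)!!\le2^ss!.
$$

The remainder formula for interpolation at those zeros yields

$$
\sup_{[-M,M]}|f-c|\le\frac{(2M)^s\sqrt{2^ss!}}{s!}=\sqrt{\frac{(8M^2)^s}{s!}}<\frac{\sigma v_*}B.
$$

But $\hat S(t^*)$ is the sample covariance of $L_i+R_it_i^*$ and $f(h_{X_i})-c$. It is therefore at most $B\sup|f-c|<\sigma v_*$, a contradiction.

It suffices to enumerate the at most $2n^{s-1}$ binary vectors with fewer than $s$ switches. For $\hat S_+$, apply the same argument to $\hat S-\hat S_+$, using $\hat S_+\ge\sigma/2\ge\sigma v_*$. ∎

## Appendix F. Computational lower bounds

We use one theorem and two hypotheses.

- **Briët et al. (2017, Theorem 1.3).** For every $c<\sqrt{\pi/2}$, it is NP-hard to approximate $\sqrt{\mathrm{OPT}(A)}$ within a factor $c$ for positive semidefinite $A$.
- **Randomized Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017). There are $c_0,\varepsilon_0,C>0$ for which no randomized algorithm solves the following problem in time $O(2^{c_0N_0})$. Given a 3-CNF formula with $N_0$ variables and at most $CN_0$ clauses, decide whether it is satisfiable or every assignment violates at least an $\varepsilon_0$ fraction of its clauses.
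- **Small-Set Expansion Hypothesis** (Raghavendra and Steurer, 2010). For every $\varepsilon>0$ there is $\xi>0$ for which the following problem is NP-hard. We are given a regular graph with random-walk matrix $\Pi$ and uniform vertex distribution $\nu$. Decide whether some set $I$ with $\nu(I)=\xi$ has $\langle\mathbf 1_I,\Pi\mathbf 1_I\rangle_\nu\ge(1-\varepsilon)\xi$, or every such set has $\langle\mathbf 1_I,\Pi\mathbf 1_I\rangle_\nu\le\varepsilon\xi$.

### F.1 Encoding a quadratic form

Fix $\gamma\in(0,1/4]$. Let $A$ be a nonzero positive semidefinite matrix, of size $N$ after its zero rows and columns are deleted. Put

$$
\omega_i=\sqrt{A_{ii}},\qquad \omega=\sum_i\omega_i,\qquad \|A\|_1=\sum_{i,j}|A_{ij}|,\qquad \tau^2=\frac{\gamma\,\mathrm{tr}A}{4\|A\|_1}.
$$

Choose unit vectors $u_i\in\mathbb R^N$ with $\langle u_i,u_j\rangle=A_{ij}/(\omega_i\omega_j)$. Let $X=(i,\pm)$ with probability $\omega_i/(2\omega)$ for each sign. Set $u_X=\pm u_i$, $h_X=\tau u_X$, $g\equiv1-\gamma$ and $\mu\equiv1/2$.

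By (8), $q^t=(1+\rho\gamma x)/2$, where $x=2t-1$. Hence $(1-\gamma^2)/4\le v\le1/4$, which gives

$$
v_*\ge1/5,\qquad \kappa\le\frac1{1-\gamma^2},\qquad 4S_+\le D_+\le\frac{4S_+}{1-\gamma^2}. \tag{11}
$$

With $\tilde x=x-\mathbb Ex$, we have

$$
S^2=(\rho\gamma/2)^2e^{-\tau^2}\,\mathbb E\big[\tilde x\tilde x'\exp(\tau^2\langle u_X,u_{X'}\rangle)\big].
$$

Expand the exponential. The constant term contributes zero. Since $\mathbb Eu_X=0$, the linear term contributes $\tau^2y^\top Ay/\omega^2$, where $y_i=(x_{i,+}-x_{i,-})/2$ ranges over $[-1,1]$. Since $|e^z-1-z|\le z^2$ for $|z|\le1$, the remainder contributes at most

$$
4\tau^4\,\mathbb E|\langle u_X,u_{X'}\rangle|=4\tau^4\|A\|_1/\omega^2=\gamma\tau^2\,\mathrm{tr}A/\omega^2
$$

in absolute value.

By convexity, the maximum of $y^\top Ay$ over the cube is $\mathrm{OPT}(A)$. Averaging over signs gives $\mathrm{OPT}(A)\ge\mathrm{tr}A$. With the known scale $s_A=\rho\gamma\tau e^{-\tau^2/2}/(2\omega)$, we conclude that

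$$
(1-\gamma)\,\mathrm{OPT}(A)\le S_+^2/s_A^2\le(1+\gamma)\,\mathrm{OPT}(A). \tag{12}
$$

Cauchy–Schwarz gives $\|A\|_1\le\omega^2\le N\,\mathrm{tr}A$. For fixed $\rho$ and $\gamma$, it follows that

$$
S_+=\Omega(1/N)\ \text{ always},\qquad S_+=\Omega(1/\sqrt N)\ \text{ if }\|A\|_1\le2\,\mathrm{tr}A. \tag{13}
$$

Rounding the probabilities and coordinates to polynomially many bits changes $S_+$ and $D_+$ by exponentially small amounts. We may therefore treat the law as one that can be sampled in polynomial time.

### F.2 Proof of Proposition 7(a)

Suppose an efficient estimator satisfies (7). By (13), some $n=\mathrm{poly}(N)$ makes its additive error at most $\gamma S_+$. Run it on $n$ samples from the law above. By (11) and (12), its rescaled output approximates $\sqrt{\mathrm{OPT}(A)}$ within a factor $c(1+O(\gamma))$. For small $\gamma$ this is below $\sqrt{\pi/2}$, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

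### F.3 Proof of Proposition 7(b)

Take a formula with $s\le CN_0$ clauses. A clause with literals $\ell_1,\ell_2,\ell_3\in\{0,1\}$ has truth value

$$
\sum_i\ell_i-\sum_{i<j}\ell_i\ell_j+\max_{o\in\{0,1\}}o\,(\ell_1+\ell_2+\ell_3-2).
$$

Introduce one variable $o$ per clause, sum over clauses, and pass to variables in $\{\pm1\}$. Multiply the linear terms by one further sign variable, which leaves the maximum unchanged. Up to a known constant, we obtain a quadratic form in $N=O(N_0)$ variables whose symmetric matrix has zero diagonal.

Place each absolute row sum on the diagonal. The resulting matrix $A$ is diagonally dominant, hence positive semidefinite, and $\|A\|_1=2\,\mathrm{tr}A=O(s)$. Moreover, $\mathrm{OPT}(A)$ is the maximum number of satisfied clauses plus a known constant. The case $A=0$ is trivial. Otherwise, since $\mathrm{OPT}(A)=O(s)$, a $1+O(\gamma)$ approximation decides the gap problem when $\gamma$ is a small enough constant.

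Suppose an efficient estimator has error $o((\log n)^{-1/2})$. Take $n=\lceil2^{c'N_0}\rceil$ for a fixed $c'>0$. Its error is $o(N_0^{-1/2})$, which by (13) is eventually below $\gamma S_+$. By (11) and (12), it decides the gap problem in time $2^{O(c'N_0)}\mathrm{poly}(N_0)$. For small $c'$, this contradicts Gap-ETH. ∎

### F.4 Proof of Proposition 7(c)

Fix a large constant $K$, and take a small-set expansion instance on $N$ vertices with $\varepsilon=K^{-7}$. Define

$$
F(I)=\frac{\|\Pi\mathbf 1_I-\nu(I)\|_\nu}{\xi+\nu(I)}.
$$

**Second case of the hypothesis.** For $\xi N\ge2$, every set $I$ satisfies

$$
\langle\mathbf 1_I,\Pi\mathbf 1_I\rangle_\nu\le2\varepsilon\xi\max\{1,\nu(I)/\xi\}^2. \tag{14}
$$

If $\nu(I)\le\xi$, this follows by enlarging $I$. Otherwise, a random subset of measure $\xi$ retains each pair in $I$ with probability at least $(\xi/\nu(I))^2/2$. Taking $I$ to be all vertices shows that we may assume $\xi\le2\varepsilon$.

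Suppose $\nu(I)\le K\xi$, and let $J=\{\Pi\mathbf 1_I>K^{-2}\}$. Markov's inequality gives $\nu(I\cup J)\le2K^3\xi$. Applying (14) to $I\cup J$,

$$
\|\Pi\mathbf 1_I\|_\nu^2\le K^{-2}\nu(I)+\langle\mathbf 1_J,\Pi\mathbf 1_I\rangle_\nu\le9\xi/K.
$$

If instead $\nu(I)>K\xi$, then $F(I)\le\nu(I)^{-1/2}$. In both situations, $F(I)\le3/\sqrt{K\xi}$.

**First case of the hypothesis.** For the promised set, Cauchy–Schwarz gives

$$
\|\Pi\mathbf 1_I-\xi\|_\nu\ge(1-\varepsilon-\xi)\sqrt\xi\ge\sqrt\xi/2.
$$

So $F(I)\ge1/(4\sqrt\xi)$.

**Encoding the graph.** Let $X$ be a uniform vertex, and let $h_X$ be row $X$ of $\Pi$ divided by $N$. Set $g\equiv1/2$ and $\mu\equiv\rho\xi/(2-\rho)$. Then $q^t=\rho(\xi+t)/2$. Hence $p\le3/4$, the value $v_*$ does not depend on $N$, and

$$
D=\frac{\|\mathrm{Cov}(t,\phi)\|}{(\xi+\mathbb Et)(1-p)}.
$$

By quasiconvexity, the maximum occurs at some $t=\mathbf 1_I$.

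Represent the Gaussian features as $\phi=e^{-\|h\|^2/2}(1,h,h^{\otimes2}/\sqrt2,\dots)$. With $z=\|h\|^2\le N^{-2}$,

$$
\|\phi-(1,h,0,\dots)\|^2=2+z-2(1+z)e^{-z/2}\le z^2.
$$

Also $\|\mathrm{Cov}(\mathbf 1_I,h)\|=N^{-3/2}\|\Pi\mathbf 1_I-\nu(I)\|_\nu$. Therefore

$$
\max_IF(I)-\frac1{\xi\sqrt N}\ \le\ N^{3/2}D_+\ \le\ 4\Big(\max_IF(I)+\frac1{\xi\sqrt N}\Big).
$$

The values of $D_+$ in the two cases are separated by a factor $\sqrt K/48-o(1)$, at scale $N^{-3/2}$. Choose $K$ so that $\sqrt K/48>2c$, and take $n=\mathrm{poly}(N)$ so that $n^{-\zeta}=o(N^{-3/2})$. An efficient estimator satisfying (7) would then distinguish the two cases, contradicting the assumptions. ∎
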